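# A note on signed weights in rank-based estimation of tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuously differentiable bivariate tail copulas, ranks are known to be asymptotically at least as efficient as known marginals when the empirical tail copula is averaged with nonnegative weights. Bias corrections and contrasts need weights of both signs, and we determine how much ranks can then lose. If estimates at one point of differentiability are combined over several thresholds, ranks multiply the asymptotic variance by at most $(3+2\sqrt2)/4$, and this constant is best possible. In dimension $d$ the best constant is $(1+\sqrt d)^2/4$ for $d\le4$ and $4(1-1/d)^2$ for $d\ge4$. For the stable tail dependence function the two expressions change places. If different directions may be combined as well, then ranks lose for some weights under every nonzero continuously differentiable bivariate tail copula. The loss is bounded if and only if a Fisher information is finite, and its worst case is computed for the Clayton model.

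Keywords and Phrases: asymptotic variance, bias correction, Loewner order, rank-based inference, tail copula

AMS Subject Classification: Primary 62G32; secondary 62G20

## 1 Introduction

Consider $n$ independent copies of a random vector $(X_1,\dots,X_d)$, $d\ge2$, with continuous marginal cdfs $F_j$, and put $U_j=F_j(X_j)$. We work in the lower tail and assume that the tail copula and the stable tail dependence function,
$$\Lambda(x)=\lim_{t\downarrow0}t^{-1}\Pr(U_j\le tx_j\text{ for all }j),\qquad \ell(x)=\lim_{t\downarrow0}t^{-1}\Pr(U_j\le tx_j\text{ for some }j),$$
exist on $[0,\infty)^d$. There is then a random vector $W\ge0$ with $\mathrm EW_j=1$ such that
$$\Lambda(x)=\mathrm E\min_j x_jW_j,\qquad \ell(x)=\mathrm E\max_j x_jW_j,$$
and every such $W$ occurs, see de Haan and Ferreira (2006). Throughout, $f$ stands for $\Lambda$ or $\ell$, and $M_x$ for the corresponding minimum or maximum. The coefficient of tail dependence is $\lambda=\Lambda(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$.

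If the marginals are known, $f(x)$ can be estimated by counting the observations in the defining event with $t=k/n$ and dividing by $k$. Call this estimator $\tilde f(x)$, and let $\hat f(x)$ be its version based on normalized ranks. To describe their limits, let $\mathbb W$ be a centered Gaussian process indexed by the nonnegative integrable functions of $W$, with $\mathrm{Cov}\{\mathbb W(Y),\mathbb W(Y')\}=\mathrm E(Y\wedge Y')$. Set
$$\mathbb B_f(x)=\mathbb W(M_x),\qquad \mathbb G_f(x)=\mathbb W(M_x)-\sum_{j=1}^d\dot f_j(x)\,\mathbb W(x_jW_j),$$
where $\dot f_j$ is the $j$th partial derivative. We call the model *smooth* if each $\dot\ell_j$ exists and is continuous on $\{x_j>0\}$. In a smooth model, under a second order condition and for $k\to\infty$ slowly enough, $\sqrt k(\tilde f-f)\rightsquigarrow\mathbb B_f$ and $\sqrt k(\hat f-f)\rightsquigarrow\mathbb G_f$ uniformly on compact sets. See Einmahl et al. (2012, Theorem 4.6 and its proof) for $\ell$; the case of $\Lambda$ follows by inclusion–exclusion. All our results are statements about these two limit fields.

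For $d=2$ and continuously differentiable $\Lambda$, Bücher (2014) proved that
$$\mathrm{Cov}\{\mathbb G_\Lambda(x),\mathbb G_\Lambda(x')\}\le\mathrm{Cov}\{\mathbb B_\Lambda(x),\mathbb B_\Lambda(x')\}\quad\text{for all }x,x'. \tag{1.1}$$
For a finite signed measure $m$ with compact support in $(0,\infty)^d$, write $\mathbb B_f(m)=\int\mathbb B_f\,dm$ and $\mathbb G_f(m)=\int\mathbb G_f\,dm$. In the setting of (1.1) it follows that
$$\mathrm{Var}\,\mathbb G_f(m)\le c\,\mathrm{Var}\,\mathbb B_f(m) \tag{1.2}$$
holds with $c=1$ for all $m\ge0$.

This note asks for the best constant in (1.2) when $m$ is signed, that is, for a comparison in the Loewner order. Measures on a single ray $\{tx:t>0\}$ are of particular interest, because $\hat f(tx)/t$ is the estimator of $f(x)$ with $k$ replaced by $tk$. The bias corrections of Fougères et al. (2015) and Beirlant et al. (2016) combine such estimators with weights of both signs.

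The closest earlier work concerns the entrywise order. Genest and Segers (2009, 2010) obtained the analog of (1.1) for the empirical copula under extreme-value and left-tail decreasing copulas, and Genest et al. (2019) gave a multivariate extension. Bücher and Krali (2026) found that ranks also reduce the variance of the empirical causal tail coefficient. Genest and Segers (2010, Section 3) showed that monotonicity matters, by exhibiting a non-monotone functional for which either estimator can win within the Farlie–Gumbel–Morgenstern family. We are not aware of an earlier sharp comparison for signed weights in the tail setting.

In Section 2 we first find the best constant along rays in every dimension. We then treat arbitrary signed measures for $d=2$, and finish with two examples.

## 2 Main results

Let $x\in(0,\infty)^d$ be a point where $f(x)>0$ and the partial derivatives of $f$ exist. By homogeneity these derivatives are constant along the ray through $x$. Denote by $K_f(x)$ the smallest $c$ such that (1.2) holds for all signed $m$ on this ray. Put
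$$c_d(\sigma)=\Big\{1-\frac\sigma d+\sqrt{(d-1)\frac\sigma d\Big(1-\frac\sigma d\Big)}\Big\}^2,\qquad 0\le\sigma\le d.$$

**Theorem 2.1.** *Let $f$ and $x$ be as above.*

*a) If $\sigma=\sum_j\dot f_j(x)\le d-1$, which always holds for $f=\Lambda$, then $K_f(x)\le c_d(\sigma)$. Otherwise $K_f(x)<1$. In particular, $K_\Lambda(\mathbf 1)\le c_d(\lambda)$.*

*b) Let $\sigma\in(0,1)$ if $f=\Lambda$, and $\sigma\in(1,d)$ if $f=\ell$. There is a model, differentiable at $\mathbf 1$, with $f(\mathbf 1)=\sigma$ and $K_f(\mathbf 1)=c_d(\sigma)$. For every $\varepsilon>0$ there is a smooth model with $f(\mathbf 1)=\sigma$ and $K_f(\mathbf 1)>c_d(\sigma)-\varepsilon$.*

*c) Fix distinct $\rho_1,\dots,\rho_p>0$. Then $K_f(x)$ is also the supremum of the variance ratio over the finite combinations $\sum_iw_i\hat f(t_ix)/t_i$ with $\sum_iw_i=1$ and $\sum_iw_it_i^{\rho_l}=0$ for $l=1,\dots,p$.*

Part c) shows that the constant does not improve if one admits only consistent estimators that cancel prescribed bias terms.

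The proofs use the Mellin transform, the standard spectral tool for self-similar processes (Lamperti, 1962). Write $\kappa=\frac12+\mathrm i\omega$ for $\omega\in\mathbb R$. The characteristic function of the Cauchy law gives $u\wedge v=(2\pi)^{-1}\int u^\kappa v^{\bar\kappa}|\kappa|^{-2}d\omega$ for $u,v\ge0$. By Fubini's theorem,
$$\begin{aligned}
\mathrm E|\mathbb B_f(m)|^2&=\frac1{2\pi}\int\mathrm E\Big|\int M_x^\kappa\,m(dx)\Big|^2\frac{d\omega}{|\kappa|^2},\\
\mathrm E|\mathbb G_f(m)|^2&=\frac1{2\pi}\int\mathrm E\Big|\int\Big\{M_x^\kappa-\sum_j\dot f_j(x)(x_jW_j)^\kappa\Big\}m(dx)\Big|^2\frac{d\omega}{|\kappa|^2}.
\end{aligned}\tag{2.1}$$
Recall also that $\mathcal MF(\omega)=\int_0^\infty r^{\kappa-1}F(r)\,dr$ defines a unitary map from $L^2(0,\infty)$ onto $L^2(d\omega/2\pi)$.

**Proof of Theorem 2.1.** *Step 1: reduction to one frequency.* Put $a_j=\dot f_j(x)$, $Z_j=x_jW_j$ and
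$$R(\omega)=\frac1{f(x)}\,\mathrm E\Big|M_x^\kappa-\sum_ja_jZ_j^\kappa\Big|^2.$$
This function is bounded, continuous and even. Identify a measure $m$ on the ray with a measure in $t$, and let $F(r)=m([r,\infty))$. Then $\mathcal MF=\kappa^{-1}\int t^\kappa m(dt)$, so (2.1) gives
$$\frac{\mathrm{Var}\,\mathbb G_f(m)}{\mathrm{Var}\,\mathbb B_f(m)}=\frac{\int R\,|\mathcal MF|^2\,d\omega}{\int|\mathcal MF|^2\,d\omega}.$$
The right-hand side is continuous in $F\in L^2\setminus\{0\}$. Finitely supported $m$ give the step functions, which are dense. The indicator of a small symmetric neighborhood of $\{\omega_0,-\omega_0\}$ is the transform of a real $F$. Hence
$$K_f(x)=\sup_\omega R(\omega).\tag{2.2}$$

For c), put $\rho_0=0$. The constraints prescribe the values of $\int r^{\rho_l}F(r)\,dr$ for $l=0,\dots,p$. By linear independence there are step functions $F_0,\dots,F_p$ with $\int r^{\rho_l}F_i(r)\,dr=\mathbb I\{i=l\}$. The dilates $T^{-1-\rho_i}F_i(\cdot/T)$ have the same property, and they tend to $0$ in $L^2$ as $T\to\infty$. So the step functions satisfying the constraints are still dense, which proves c).

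*Step 2: a finite-dimensional bound.* Let $J$ be the smallest index with $Z_J=M_x$. By dominated convergence, the two one-sided derivatives of $f$ in $x_j$ are the expectations of $W_j$ over the events that $j$ attains the extremum and that $j$ alone attains it. They coincide, so $a_j=\mathrm E[W_j;J=j]\in[0,1]$. With $z_{ij}=\mathrm E[Z_j;J=i]$ we obtain
$$z_{jj}=a_jx_j,\qquad\sum_{i\ne j}z_{ij}=(1-a_j)x_j,\qquad f(x)=\sum_ja_jx_j.$$
Since $\Lambda(x)\le x_j\le\ell(x)$, the last identity shows that
$$0<\sigma\le1\ \text{ if }f=\Lambda,\qquad 1\le\sigma\le d\ \text{ if }f=\ell.\tag{2.3}$$
It also gives $\sigma=f(\mathbf 1)$ when $x=\mathbf 1$.

On $\{J=i\}$ we have $|M_x^\kappa-\sum_ja_jZ_j^\kappa|\le(1-a_i)\sqrt{Z_i}+\sum_{j\ne i}a_j\sqrt{Z_j}$. Minkowski's inequality on each of these events yields $f(x)R(\omega)\le\sum_iy_i^2$, where
$$y_i=(1-a_i)\sqrt{z_{ii}}+\sum_{j\ne i}a_j\sqrt{z_{ij}}.$$
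Choose $b_i\ge0$ with $\sum_ib_i=1$ and $(\sum_iy_i^2)^{1/2}=\sum_i\sqrt{b_i}\,y_i$. Interchanging the sums and using the Cauchy–Schwarz inequality over $i\ne j$, we get
$$\sum_i\sqrt{b_i}\,y_i\le\sum_j\Big\{(1-a_j)\sqrt{a_jx_jb_j}+a_j\sqrt{(1-a_j)x_j(1-b_j)}\Big\}=\sum_j\sqrt{a_jx_j\,g(a_j,b_j)},$$
where
$$g(a,b)=(1-a)\Big\{\sqrt{(1-a)b}+\sqrt{a(1-b)}\Big\}^2\le1-a.$$
A second application of the Cauchy–Schwarz inequality eliminates $x$:
$$K_f(x)\le\sum_jg(a_j,b_j),\qquad\text{where }\sum_ja_j=\sigma,\quad\sum_jb_j=1.\tag{2.4}$$
In particular $K_f(x)\le d-\sigma$, which settles the case $\sigma>d-1$.

*Step 3: a supporting plane.* Let $a_0,b_0>0$ with $a_0+b_0\le1$. We claim that some affine function dominates $g$ on all of $[0,1]^2$ and equals $g$ at $(a_0,b_0)$. Taking $(a_0,b_0)=(\sigma/d,1/d)$ in (2.4) then gives $K_f(x)\le d\,g(\sigma/d,1/d)=c_d(\sigma)$, which is a).

If $a_0+b_0=1$, the function $1-a$ will do. Otherwise write $a_0=\sin^2\tau$ and $b_0=\sin^2\zeta$ with $\tau,\zeta>0$ and $\vartheta=\tau+\zeta<\pi/2$. In these coordinates $g=\cos^2\tau\,\sin^2(\tau+\zeta)$. Write the tangent plane at $(a_0,b_0)$ as $Pb+Q(a)$, with $Q$ affine. Differentiation gives
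$$P=\frac{\cos^2\tau\,\sin2\vartheta}{\sin2\zeta},\qquad Q'=\frac{\sin\vartheta\,\cos(\vartheta+\tau)}{\sin\tau},\qquad1+Q'=\frac{\cos\vartheta\,\sin(\vartheta+\tau)}{\sin\tau}.$$
Let $u(b)=(\sqrt b,\sqrt{1-b})^\top$ and $v(a)=(1-a,\sqrt{a(1-a)})^\top$. Then
$$Pb+Q(a)-g(a,b)=u(b)^\top D(a)u(b),\qquad D(a)=\mathrm{diag}\{P+Q(a),Q(a)\}-v(a)v(a)^\top,$$
so it suffices to show that $D(a)$ is positive semidefinite.

The quadratic form and its gradient vanish at $(a_0,b_0)$. Hence $D(a_0)u(b_0)=0$ and $u(b_0)^\top D(a)u(b_0)=O((a-a_0)^2)$. Computing the determinant in an orthonormal basis containing $u(b_0)$, we find $\det D(a)=O((a-a_0)^2)$. On the other hand,
$$\det D(a)=Q(a)\{P+Q(a)\}-(1-a)\{Q(a)+aP\}$$
is a quadratic polynomial with leading coefficient
$$L=Q'(1+Q')+P=\frac{\sin2\vartheta\,\{\sin(2\vartheta+2\tau)\sin(2\vartheta-2\tau)+\sin^22\tau\}}{4\sin^2\tau\,\sin2\zeta}=\frac{\sin^32\vartheta}{4\sin^2\tau\,\sin2\zeta}>0.$$
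Thus $\det D(a)=L(a-a_0)^2\ge0$.

For $0<a<1$ the off-diagonal entry of $D(a)$ is strictly negative, so neither diagonal entry can vanish there. Both are positive at $a_0$, because $D(a_0)$ annihilates a vector with positive entries. They are therefore positive on $(0,1)$. So $D(a)$ is positive semidefinite on $(0,1)$, and by continuity on $[0,1]$.

*Step 4: the extremal model.* Let $I$ be uniform on $\{1,\dots,d\}$, and put
$$W_I=\sigma,\qquad W_j=\frac{d-\sigma}{d-1}\quad(j\ne I).$$
Then $\mathrm EW_j=1$. The index $I$ is the unique minimizer if $\sigma<1$ and the unique maximizer if $\sigma>1$. At $x=\mathbf 1$ we therefore have $f(\mathbf 1)=\sigma$ and $a_j=a:=\sigma/d$. With $r=(1-a)/\{(d-1)a\}\ne1$,
$$R(\omega)=\big|1-a-(d-1)a\,r^{1/2+\mathrm i\omega}\big|^2.$$
The maximum is attained at $\omega=\pi/\log r$ and equals $c_d(\sigma)$.

Finally, multiply the $W_j$ by independent uniform variables on $[1-\delta,1+\delta]$. Ties now have probability zero, so the model is smooth by dominated convergence. For small $\delta$ the extremum at $\mathbf 1$ is still attained at $I$, so $f(\mathbf 1)$ and the $a_j$ are unchanged. Moreover $R(\pi/\log r)\to c_d(\sigma)$ as $\delta\to0$. This proves b). □

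**Corollary 2.2.** *Taking suprema over all $d$-variate models and all points $x$ where $K_f(x)$ is defined,*
$$\sup K_\Lambda(x)=\begin{cases}(1+\sqrt d)^2/4,&d\le4,\\4(1-1/d)^2,&d\ge4,\end{cases}\qquad\sup K_\ell(x)=\begin{cases}4(1-1/d)^2,&d\le4,\\(1+\sqrt d)^2/4,&d\ge4.\end{cases}$$
*The suprema do not change if only smooth models and $x=\mathbf 1$ are admitted.*

**Proof.** With $\sigma/d=\sin^2\tau$ and $1/d=\sin^2\zeta$ we have $2\sqrt{c_d(\sigma)}=1+\sqrt d\,\sin(\zeta+2\tau)$. So $c_d$ increases up to $\sigma^*=(d-\sqrt d)/2$, where it equals $(1+\sqrt d)^2/4$, and decreases afterwards. Further, $c_d(1)=4(1-1/d)^2\ge1$, and $\sigma^*\le1$ if and only if $d\le4$, with equality at $d=4$. Now combine Theorem 2.1 with (2.3). □

**Remark 2.3.**

a) We have $c_d(\lambda)>1$ for every $\lambda\in(0,1)$, so no such value of $\lambda$ rules out a loss. For $d=2$ the bound is $(1-\lambda/2)\{1+\sqrt{\lambda(2-\lambda)}\}$, with maximum $(3+2\sqrt2)/4\approx1.457$ at $\lambda=1-1/\sqrt2$. For tail copulas the factor is below $4$ in every dimension. The weights that approach these bounds oscillate in $\log t$, and a given bias correction may well favor ranks.

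b) The constant in Corollary 2.2 equals $1$ in exactly one case, the bivariate stable tail dependence function. There $\hat\ell$ is at least as efficient as $\tilde\ell$ for every linear combination of thresholds. Although $\mathbb G_\ell=-\mathbb G_\Lambda$ for $d=2$, the competitors $\tilde\ell(x,y)$ and $x+y-\tilde\Lambda(x,y)$ are not equivalent.

c) Anderson's (1955) inequality says that enlarging the covariance of a centered Gaussian vector in the Loewner order cannot increase the probability of a symmetric convex set. Since $\mathbb B_\Lambda(t\mathbf 1)$ is a Brownian motion with variance $\lambda t$, symmetric simultaneous bands over finitely many thresholds can be calibrated conservatively by a Brownian motion with variance $c_d(\lambda)\lambda t$.

We now drop the restriction to a ray. Let $d=2$, and let $\Lambda\ne0$ be continuously differentiable on $(0,\infty)^2$. Denote by $K_\Lambda^*$ the smallest $c$ for which (1.2) holds for all signed $m$, with $K^*_\Lambda=\infty$ if there is none. Define a finite measure on $\mathbb R$ by
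$$q(A)=\mathrm E\big[\sqrt{W_1W_2}\,;\ W_1W_2>0,\ \log(W_1/W_2)\in A\big].$$
Then
$$\Lambda(x,y)=\int(xe^{z/2}\wedge ye^{-z/2})\,q(dz),\qquad\dot\Lambda_1(x,y)=\int_{z<\log(y/x)}e^{z/2}\,q(dz),$$
and similarly for $\dot\Lambda_2$. The measure $q$ is nonzero, and it is atomless because $\Lambda$ is differentiable. Put $\pi_1=\int e^{z/2}dq=\Lambda(1,\infty)$ and $\pi_2=\int e^{-z/2}dq=\Lambda(\infty,1)$.

**Theorem 2.4.** *Let $\Lambda\ne0$ be a bivariate tail copula that is continuously differentiable on $(0,\infty)^2$.*

*a) $K^*_\Lambda>1$.*

*b) $K^*_\Lambda<\infty$ if and only if $q$ has a locally absolutely continuous density, again denoted by $q$, such that*
$$I_\pm=\int_{q>0}e^{\pm z/2}\,\frac{q'(z)^2}{q(z)}\,dz<\infty.$$

*c) Suppose that this condition holds and that $\pi_1=\pi_2=1$. With $\phi(\omega)=\int e^{-\mathrm i\omega z}q\,dz$ and $\eta(\omega)=\int_{q>0}e^{-\mathrm i\omega z}(\omega^2q+q'^2/q)\,dz$, the constant $K^*_\Lambda$ is the supremum over $\omega$ of the larger eigenvalue of*
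$$\frac1{\omega^2+1/4}\begin{pmatrix}1&\phi\\\bar\phi&1\end{pmatrix}\begin{pmatrix}\omega^2+I_+&-\eta\\-\bar\eta&\omega^2+I_-\end{pmatrix}.$$

**Proof.** *Step 1: reduction to $L^2(q)$.* Let $\langle h_1,h_2\rangle=\int h_1\bar h_2\,dq$, with norm $\|\cdot\|$. The functions $e_1(z)=e^{\kappa z/2}$ and $e_2(z)=e^{-\kappa z/2}$ belong to $L^2(q)$. They are linearly independent there, since $q$ is nonzero and atomless. Given $m$, put
$$h_\omega(z)=\int(xe^{z/2}\wedge ye^{-z/2})^\kappa\,m(dx,dy).$$
This function is locally Lipschitz and $O(e^{-|z|/4})$. For all but countably many $z$,
$$\frac{h_\omega}2+\frac{h_\omega'}\kappa=e_1\int x^\kappa\,\mathbb I\{z<\log(y/x)\}\,dm,\qquad\frac{h_\omega}2-\frac{h_\omega'}\kappa=e_2\int y^\kappa\,\mathbb I\{z>\log(y/x)\}\,dm.$$
Define $A_1(h)=\langle h/2+h'/\kappa,e_1\rangle$ and $A_2(h)=\langle h/2-h'/\kappa,e_2\rangle$. Then $A_1(h_\omega)=\int\dot\Lambda_1x^\kappa dm$ and $A_2(h_\omega)=\int\dot\Lambda_2y^\kappa dm$.

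Split the expectations in (2.1) according to whether $W_1W_2>0$. They become $\|h_\omega\|^2$ and $N_\omega(h_\omega)$, respectively, where
$$N_\omega(h)=\|h-A_1(h)e_1-A_2(h)e_2\|^2+(1-\pi_1)|A_1(h)|^2+(1-\pi_2)|A_2(h)|^2.$$

If $K^*_\Lambda<\infty$, we claim that
$$N_\omega(h)\le K^*_\Lambda\|h\|^2\quad\text{for all }\omega\in\mathbb R\text{ and all complex }h\in C_c^\infty(\mathbb R).\tag{2.5}$$
By separating real and imaginary parts, (1.2) extends to complex $m$. Take $\chi\in C_c^\infty(0,\infty)$ and let $m$ have density $\partial_x\partial_y\{\chi(\sqrt{xy})\,h(\log(y/x))\}$. Then
$$h_\omega(z)=\kappa\int_0^\infty r^{\kappa-1}\,m\big([re^{-z/2},\infty)\times[re^{z/2},\infty)\big)\,dr=\kappa\,\mathcal M\chi(\omega)\,h(z).$$
Hence $\int|\mathcal M\chi|^2\{N_\omega(h)-K_\Lambda^*\|h\|^2\}\,d\omega\le0$. The functions $\mathcal M\chi$ are dense in $L^2$, and $\omega\mapsto N_\omega(h)$ is bounded and continuous. This gives (2.5).

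*Step 2: necessity in b).* We follow Huber's (1981, Chapter 4) characterization of finite Fisher information. Let $K^*_\Lambda<\infty$ and $\omega=0$. By (2.5) and the independence of $e_1,e_2$, the functionals $A_j$ are bounded with respect to $\|\cdot\|$ on $C_c^\infty$. So $A_j(h)=\langle h,s_j\rangle$ for some real $s_j\in L^2(q)$.

Since $A_1(h)=2\int(e^{z/4}h)'\,dq$, the distributional derivative of $q$ is the locally finite measure $-\frac12e^{-z/4}s_1\,dq$. Thus $q$ has a density of locally bounded variation. Its derivative then has a density too, so the density of $q$ is locally absolutely continuous, with $q'=-\frac12e^{-z/4}s_1q$. This gives $I_+=\|s_1\|^2/4<\infty$. In the same way $I_-=\|s_2\|^2/4<\infty$.

*Step 3: sufficiency in b), and c).* Assume $I_\pm<\infty$, and put $\psi=q'/q$ on $\{q>0\}$. Note that $q'=0$ almost everywhere on $\{q=0\}$. The functions $q$ and $e^{\pm z/2}q$ are integrable and, by the Cauchy–Schwarz inequality, have integrable derivatives. They therefore vanish at $\pm\infty$. For $h\in C_c^\infty$ and for $h=h_\omega$, integration by parts gives
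$$A_j(h)=\langle h,s_j\rangle,\qquad s_1=-\frac{\mathrm i\omega+\psi}{\bar\kappa}\,e_1,\qquad s_2=-\frac{\mathrm i\omega-\psi}{\bar\kappa}\,e_2.$$
This formula extends $A_j$ and $N_\omega$ continuously to $L^2(q)$. The norms $\|s_j\|$ are bounded uniformly in $\omega$, so $K_\Lambda^*<\infty$ by (2.1). Together with (2.5), we obtain
$$K^*_\Lambda=\sup_\omega\ \sup_{\|h\|=1}N_\omega(h).\tag{2.6}$$

Another integration by parts shows that $\langle e_i,s_j\rangle=\pi_j\mathbb I\{i=j\}$. If $\pi_1=\pi_2=1$, then $Th=\sum_j\langle h,s_j\rangle e_j$ is a projection of rank two, and $N_\omega(h)=\|h-Th\|^2$. The $s_j$ play the role of the marginal scores in semiparametric copula models, see Bickel et al. (1993).

A bounded projection $T\ne0,\mathrm{Id}$ on a Hilbert space satisfies $\|\mathrm{Id}-T\|=\|T\|$, see Szyld (2006). Also, $\|T\|^2$ is the larger eigenvalue of the product of the Gram matrices of $(e_1,e_2)$ and $(s_1,s_2)$. These are the matrices in c): we have $\langle e_2,e_1\rangle=\phi$, the diagonal entries are immediate, and
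$$|\kappa|^2\langle s_2,s_1\rangle=\int e^{-\mathrm i\omega z}(\omega^2+2\mathrm i\omega\psi-\psi^2)\,q\,dz=-\eta.$$

*Step 4: proof of a).* Suppose $K_\Lambda^*\le1$. By Step 2, (2.6) applies. Take $\omega=0$ and any $h$ orthogonal to $e_1$ and $e_2$. Then
$$\|h\|^2\ge N_0(h)\ge\|h\|^2+\|A_1(h)e_1+A_2(h)e_2\|^2,$$
so $A_1(h)=A_2(h)=0$. Hence $s_1$ and $s_2$ lie in the span of $e_1,e_2$. This means that, $q$-almost everywhere, $\psi$ is a combination of $1$ and $e^{-z/2}$, and also a combination of $1$ and $e^{z/2}$. As $q$ is atomless, $\psi$ equals a constant $\alpha$. Then $q'=\alpha q$ almost everywhere on $\mathbb R$, which is impossible for a nonzero integrable function. □

Thus (1.1), which holds for every tail copula in Theorem 2.4, can be strengthened to the Loewner order for none of them. If $q$ is constant on a bounded interval and zero elsewhere, then (1.2) fails for every finite $c$.

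**Example 2.5.** Two thresholds are enough to reverse the comparison. For $d=2$ and $\lambda=1/5$, the extremal model of Theorem 2.1 is
$$\Lambda(x,y)=\tfrac1{10}\{(x\wedge9y)+(9x\wedge y)\}.$$
Both partial derivatives equal $1/10$ on the diagonal, and $\Lambda(1,9)=\Lambda(9,1)=1$. Expanding the covariances gives $\mathrm{Var}\,\mathbb G_\Lambda(t,t)=18t/125$ and $\mathrm{Cov}\{\mathbb G_\Lambda(1,1),\mathbb G_\Lambda(9,9)\}=0$.

For the estimator $\hat\Lambda(9,9)/6-\hat\Lambda(1,1)/2$ of $\lambda$, the limit variance is therefore $9/125$. With known marginals it is $1/15$, so the ratio is $27/25$. The perturbation in the proof of Theorem 2.1 b) gives smooth models with a ratio arbitrarily close to this.

**Example 2.6.** For the Clayton tail copula $\Lambda(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$, $\theta>0$, we have $\pi_1=\pi_2=1$ and $q(z)=(1+\theta)\{2\cosh(\theta z/2)\}^{-2-1/\theta}$. With $s=\omega^2+1/4$, the beta integral and Euler's product give
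$$\phi(\omega)=\frac{|\Gamma(1+\kappa/\theta)|^2}{\Gamma(1+1/\theta)}=\prod_{j\ge1}\Big\{1+\frac s{j\theta(j\theta+1)}\Big\}^{-1}.$$
Put $\beta=\theta+1/2$ and $\gamma=(2\theta+1)/(3\theta+1)$. From $q'/q=-\beta\tanh(\theta z/2)$ we get $q'^2/q=\gamma q''+(1-\gamma)\beta^2q$. Hence
$$I_\pm=\gamma/4+(1-\gamma)\beta^2,\qquad\eta=(1-\gamma)(\omega^2+\beta^2)\phi.$$
The larger eigenvalue in Theorem 2.4 c) is
$$\gamma(1+\phi)+(1-\gamma)(1-\phi^2)+(1-\gamma)\,\theta(\theta+1)\,\frac{1-\phi^2}s.$$

Since $\gamma>2/3$, the sum of the first two terms increases in $\phi\in[0,1]$, and so decreases in $s$. The product formula shows that $\phi^2$ is convex in $s\ge0$ and equals $1$ at $s=0$. So the third term is non-increasing in $s$ as well. The supremum is therefore attained at $\omega=0$:
$$K^*_\Lambda=\frac{2\theta+1}{3\theta+1}\,(1+\phi_0)\,\{1+\theta(2\theta+1)(1-\phi_0)\},\qquad\phi_0=\frac{\Gamma(1+1/(2\theta))^2}{\Gamma(1+1/\theta)}.$$

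Along the diagonal, by contrast, $a_1=a_2=\lambda/2$, and expanding the square gives $R(\omega)=(1-\lambda/2)\{1-\phi(\omega)\}$. By (2.2), $K_\Lambda(\mathbf 1)=1-\lambda/2$.

For $\theta=1/2$, that is $\lambda=1/4$, the two constants are $K_\Lambda(\mathbf 1)=7/8$ and $K^*_\Lambda=9/5$. In this model ranks improve every linear combination of thresholds in the estimation of $\lambda$, but they can raise the variance by up to 80 percent once different directions are combined.
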